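# The perTucker Algorithm: Sharp Dimension-Free Rates with Two Orthogonal Modes and a Counterexample to Convergence with One

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Tucker decomposition (`perTucker`) fits global and local factors to heterogeneous tensor data by proximal block updates. With two or more orthogonal modes and a large enough proximal parameter, the smallest squared step in $T$ iterations is known to be $O(1/T)$ for the global factors and $O(1/\sqrt T)$ for the local ones. We prove that both dimension-free rates are sharp. For each large $T$, we construct tensors of side $O(\log T)$ and a starting point for which all of the first $T$ steps are this large. Our upper and lower bounds also match in the number of sources, the data norm and the proximal parameter. With a single orthogonal mode, where simulations had suggested convergence, we find an open set of datasets on which the algorithm converges from no starting point, for no value of the proximal parameter. Finally, we show that rotating global and local factors jointly, with a large enough proximal parameter, gives $O(1/T)$ for both and needs only one orthogonal mode.

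*Keywords:* Tucker decomposition, Personalization, Lower bounds, Non-convergence

## 1 Introduction

Tensor data from several sources often contain patterns that all sources share and patterns that belong to one source. Hu, Shi, Al Kontar and Yan (2023) introduced `perTucker` to separate the two. Their model adds a global and a local Tucker component, whose factors must be orthogonal in a chosen set of modes. Their algorithm updates a global factor freely and then moves the local factors out of its way.

Their convergence theorem has two unusual features. First, it bounds the squared local step by $O(1/\sqrt T)$, although the global factors obey the customary $O(1/T)$. Second, it requires two orthogonal modes, although the model needs only one. Both features could be artifacts of the proof. Indeed, Hu et al. report that the result persists with one orthogonal mode in simulations, and their tonnage case study uses only one.

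We show that both features belong to the algorithm. Suppose that there are $N$ sources with data of norm at most $B$, that at least two modes are orthogonal, and that the proximal parameter satisfies $\rho\ge 8NB^2$. Put $\eta=NB^2/\rho$. For a fixed tensor order and $T\ge1/\eta$, the worst-case values of the smallest squared steps are

$$
\Theta\Big(\frac{\eta}{T}\Big)\ \text{(global)}\qquad\text{and}\qquad\Theta\Big(\frac{\eta^{3/2}}{\sqrt T}+\frac{N\eta}{T}\Big)\ \text{(local)}.
$$

The worst case is over dimensions, ranks, data and feasible starting points. With one orthogonal mode, no general convergence guarantee is possible. Three $2\times2$ matrices, split between two sources, leave the algorithm without a fixed point.

Sec. 2 discusses earlier work. Sec. 3 determines the worst-case rates and gives a modified update that avoids the slow local rate. Sec. 4 studies two explicit datasets. The first is the counterexample with one orthogonal mode. The second shows that, even with two, limit points need not be stationary for the fitting problem. Sec. 5 concludes.

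## 2 Literature Review

The closest work is Theorem 5 of Hu et al. (2023), recalled in Sec. 3.2. Our upper bound follows their comparison argument with sharper estimates. For vector data, Shi and Al Kontar (2024) proved that a manifold gradient method for personalized PCA reaches stationary points. For heterogeneous tensors, Chen et al. (2024) estimate shared and individual subspaces, and Chen et al. (2026) prove minimax lower bounds for personalized regression. These last two works concern statistical error.

For ordinary Tucker decomposition, Xu (2018) and Li et al. (2026) analyze the convergence of higher-order orthogonal iteration (HOOI). Fahrbach and Ghadiri (2025) give tight examples for its approximation ratio. The Kurdyka–Łojasiewicz approach (Attouch et al., 2010) yields asymptotic rates for proximal descent methods, with constants that depend on the instance.

In smooth nonconvex optimization, Cartis et al. (2010) and Carmon et al. (2020) show that the usual gradient rates are sharp. They design the objective freely, whereas ours must come from a Tucker model with bounded data. We borrow the idea of repeated angle doubling from Nesterov's Chebyshev–Rosenbrock function (see Jarre, 2013). Cycling of coordinate methods goes back to Powell (1973), whose objectives decrease along the iterates. Our non-convergence example relies instead on `perTucker` not being a descent method. The modified update in Sec. 3.5 is a standard Riemannian gradient step of double-bracket type (Brockett, 1991; Boumal et al., 2019).

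We know of no earlier published lower bound or non-convergence example for the `perTucker` algorithm.

## 3 Theory Development

Sec. 3.1 and Sec. 3.2 fix the notation and state the algorithm. Sec. 3.3 introduces the building block of the hard instance, Sec. 3.4 states the main theorem, and Sec. 3.5 gives the modified update. Apart from one short observation, proofs are in the Appendix.

### 3.1 Preliminary

Source $n\in\{1,\dots,N\}$ holds a tensor $\mathcal Y_n\in\mathbb R^{I_1\times\cdots\times I_K\times s_n}$, whose last index runs over samples. Let $S_n$ be the sum of $yy^\top$ over its vectorized samples $y$. Then $\operatorname{tr}S_n=\|\mathcal Y_n\|_F^2$. Every positive semidefinite matrix arises in this way, with $s_n$ equal to its rank. Define the multilinear form

$$
f_n(X_1,\dots,X_K)=\operatorname{tr}\big[S_n(X_1\otimes\cdots\otimes X_K)\big].
$$

We represent each factor matrix by the orthogonal projector onto its column space. In mode $k$, the global projector $P_k$ has rank $g_k$ and the local projector $Q_{n,k}$ has rank $l_{n,k}$. A superscript $t$ denotes the iteration, and $\Delta X^t=X^{t+1}-X^t$. We write $[A,X]=AX-XA$.

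### 3.2 Motivation & formulation

Let $\mathcal K\ne\emptyset$ be the set of orthogonal modes. A point is *feasible* if $P_kQ_{n,k}=0$ for all $n$ and all $k\in\mathcal K$. With optimal core tensors, the `perTucker` loss at a feasible point is $\sum_n\|\mathcal Y_n\|_F^2-F$, where

$$
F=\sum_{n=1}^N\big[f_n(P_1,\dots,P_K)+f_n(Q_{n,1},\dots,Q_{n,K})\big].\tag{1}
$$

**Algorithm 1** (Algorithm 2 of Hu et al., 2023). In each iteration, do the following for $k=1,\dots,K$, always using the latest projectors.

1. Let $W_{G,n}$ be the mode-$k$ unfolding of $(\mathcal Y_n-\mathcal Y_n\times_1Q_{n,1}\cdots\times_KQ_{n,K})\times_{q\ne k}P_q$. Replace $P_k$ by the projector onto $g_k$ leading eigenvectors of $\sum_nW_{G,n}W_{G,n}^\top+2\rho P_k$.
2. For each $n$, let $W_{L,n}$ be the mode-$k$ unfolding of $(\mathcal Y_n-\mathcal Y_n\times_1P_1\cdots\times_KP_K)\times_{q\ne k}Q_{n,q}$. Replace $Q_{n,k}$ by the projector onto $l_{n,k}$ leading eigenvectors of $W_{L,n}W_{L,n}^\top+2\rho Q_{n,k}$. If $k\in\mathcal K$, first compress this matrix to $\ker P_k$.

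Progress is measured by the squared steps

$$
G_t=\sum_k\|\Delta P_k^t\|_F^2,\qquad L_t=\sum_{n,k}\|\Delta Q_{n,k}^t\|_F^2 .
$$

For $|\mathcal K|\ge2$ and $\|\mathcal Y_n\|_F\le B$, Hu et al. prove

$$
\min_{1\le t\le T}G_t=O(1/T),\qquad\min_{1\le t\le T}L_t=O(1/\sqrt T).\tag{2}
$$

Their proof takes $\rho\ge8NB^2$. Its constants do not depend on the dimensions, the ranks or the starting point.

Define symmetric matrices $A_k$ and $A_{n,k}$ by placing a symmetric matrix $X$ in position $k$:

$$
\operatorname{tr}(A_kX)=\sum_nf_n(P_1,\dots,X,\dots,P_K),\qquad\operatorname{tr}(A_{n,k}X)=f_n(Q_{n,1},\dots,X,\dots,Q_{n,K}).
$$

They are positive semidefinite, with traces at most $NB^2$ and $B^2$ respectively. The following observation is also used by Hu et al.

**Lemma 3.1.** *Suppose that an iteration starts from a feasible point and that $\mathcal K$ contains a mode $q\ne k$. Then $\sum_nW_{G,n}W_{G,n}^\top=A_k$ and $W_{L,n}W_{L,n}^\top=A_{n,k}$.*

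Indeed, $P_qQ_{n,q}=0$ while mode $k$ is updated, so the subtracted reconstructions are annihilated.

When $|\mathcal K|\ge2$, the new $P_k$ therefore maximizes $\operatorname{tr}(A_kX)-\rho\|X-P_k\|_F^2$ over projectors of rank $g_k$. The new $Q_{n,k}$ maximizes $\operatorname{tr}(A_{n,k}X)-\rho\|X-Q_{n,k}\|_F^2$ over feasible projectors of rank $l_{n,k}$. In particular, the global factors push the local factors and feel no reaction. Our construction exploits this.

### 3.3 A chain of gears

A *chain* consists of rank-one projectors $X_j=u_ju_j^\top$, $0\le j\le m$, called *gears*, where

$$
u_0=(\cos\theta_0,\sin\theta_0),\qquad u_j=(\cos a_j,\ \sin a_j\cos\theta_j,\ \sin a_j\sin\theta_j),\quad a_j=\tfrac\pi4+\tfrac{b_j}2\quad(j\ge1).
$$

For a symmetric $3\times3$ matrix $X$, define

$$
p(X)=2(X_{12}+\mathrm iX_{13}),\quad q(X)=2(X_{22}-X_{33}+2\mathrm iX_{23}),\quad r(X)=2(X_{22}+X_{33}).
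$$

For a symmetric $2\times2$ matrix, define $q(X)=X_{11}-X_{22}+2\mathrm iX_{12}$ and $r(X)=\operatorname{tr}X$. With $b_0=0$, these linear maps satisfy

$$
p(X_j)=\cos b_j\,e^{\mathrm i\theta_j}\ \ (j\ge1),\qquad q(X_j)=(1+\sin b_j)e^{2\mathrm i\theta_j},\qquad r(X_j)=1+\sin b_j .
$$

Let $w_j=(3/4)^j$ and $\psi_j=2\theta_{j-1}-\theta_j$. We couple neighboring gears through

$$
\begin{aligned}
H(X_0,\dots,X_m)&=\sum_{j=1}^mw_j\Big[\operatorname{Re}\big(q(X_{j-1})\overline{p(X_j)}\big)-r(X_{j-1})\operatorname{tr}X_j\Big]\\
&=-\sum_{j=1}^mw_j(1+\sin b_{j-1})(1-\cos b_j\cos\psi_j).
\end{aligned}\tag{3}
$$

The first line is a sum of bilinear forms and defines $H$ for all symmetric matrices. The second shows that, among chains, $H$ is maximal when all $b_j$ and $\psi_j$ vanish. Each gear then turns twice as fast as its predecessor.

An *input* $z\in\mathbb C$ drives gear 0 through $H_z=H+\gamma\operatorname{Re}\big(z\,\overline{q(X_0)}\big)$. *Sweep $t$* updates the even gears and then the odd gears. Each gear is replaced by the rank-one projector that maximizes $hH_{z_t}-\frac12\|X_j-X_j^t\|_F^2$. We track the angles as real numbers with small increments.

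**Lemma 3.2.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $0<h\le\gamma\le\gamma_0$, $2^{-m}\le\gamma$ and $v=h\gamma2^{-m}$. Suppose that $|z_t|\le1$ and $|z_{t+1}-z_t|\le v$ for all $t$. Then any prescribed $\theta_0^0$ extends to an initial state such that, for all $t\ge0$ and $1\le j\le m$,*

$$
|b_j^t|+|\psi_j^t|=O(\gamma),\qquad|\Delta b_j^t|+|\Delta\psi_j^t|=O(\gamma v),\tag{4}
$$

$$
\Delta\theta_m^t=v\Big[\tfrac32\operatorname{Im}\big(z_te^{-2\mathrm i\theta_0^t}\big)+O(\gamma)\Big],\tag{5}
$$

$$
\theta_0^t-\theta_0^0=2^{-m}(\theta_m^t-\theta_m^0)+O(\gamma).\tag{6}
$$

*The implied constants are absolute.*

The weights $w_j$ are summable, so a chain of any length can be encoded in data of bounded norm. The estimates are nevertheless uniform in $m$. This is why our lower bounds lose no logarithmic factors.

### 3.4 Worst-case analysis of Algorithm 1

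**Theorem 1.** *Let $|\mathcal K|\ge2$, $N\ge1$, $B>0$ and $\rho\ge8NB^2$, and put $\eta=NB^2/\rho$.*

*(a) For all data with $\|\mathcal Y_n\|_F\le B$, every feasible starting point and every $T\ge1$, Algorithm 1 satisfies*

$$
\frac1T\sum_{t=1}^TG_t\le\frac\eta T,\qquad\frac1T\sum_{t=1}^TL_t\le3\sqrt K\,\frac{\eta^{3/2}}{\sqrt T}+\frac{9N\eta}{T}.
$$

*(b) There are absolute constants $c,C>0$ such that the following holds for every integer $T\ge1/\eta$. There are data with $\|\mathcal Y_n\|_F\le B$ and $I_k,s_n\le C\log(2\eta T)$, a choice of ranks, and a feasible starting point for which every update is unique and*

$$
G_t\ge c\,\frac\eta T,\qquad L_t\ge c\Big(\frac{\eta^{3/2}}{\sqrt T}+\frac{N\eta}T\Big)\qquad\text{for all }0\le t\le T.
$$

We make three remarks. First, fix $K$, $N$ and $\eta$. In the worst case, the norm of the global step falls below $\epsilon$ after $\Theta(\epsilon^{-2})$ iterations, while the local step needs $\Theta(\epsilon^{-4})$. One instance attains both bounds. This already happens with one source and matrix samples of side $O(\log(1/\epsilon))$.

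Second, the construction explains the two exponents. The global factors contain a chain whose last gear turns at speed of order $T^{-1/2}$ for $T$ iterations. Orthogonality forces part of each local factor to turn with it. That part drives a second chain inside the local factors, which raises the speed to order $T^{-1/4}$.

Third, the instance in (b) depends on $T$, $N$, $B$ and $\rho$. Its ranks grow logarithmically and its starting point is specially chosen. The theorem determines the best guarantee that is uniform in the way (2) is. It does not exclude faster asymptotic convergence on a fixed dataset.

### 3.5 A joint rotation update

The term $\eta^{3/2}/\sqrt T$ disappears if the global update takes account of the local factors that it displaces.

**Algorithm 2.** In each iteration, do the following for $k=1,\dots,K$.

1. Set $\Omega=[A_k,P_k]+\mathbf 1_{\{k\in\mathcal K\}}\sum_n[A_{n,k},Q_{n,k}]$ and $R=\exp(\Omega/\rho)$.
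2. Replace $P_k$ by $RP_kR^\top$. Set $\tilde Q_{n,k}=RQ_{n,k}R^\top$ if $k\in\mathcal K$, and $\tilde Q_{n,k}=Q_{n,k}$ otherwise.
3. Replace each $Q_{n,k}$ by the projector onto $l_{n,k}$ leading eigenvectors of $A_{n,k}+2\rho\tilde Q_{n,k}$, compressed to $\ker P_k$ if $k\in\mathcal K$.

We call a feasible point *stationary* if $F$ has zero derivative there along every smooth feasible curve.

**Theorem 2.** *Let $|\mathcal K|\ge1$, $\|\mathcal Y_n\|_F\le B$, $\rho\ge8NB^2$ and $\eta=NB^2/\rho$. From every feasible starting point, Algorithm 2 never increases the loss and satisfies*

$$
\sum_{t\ge0}G_t\le2\eta,\qquad\sum_{t\ge0}L_t\le4N\eta .
$$

*All its limit points are stationary.*

Thus both minima in (2) become $O(1/T)$. The slow local rate in Theorem 1 comes from the update rule and is not forced by the model.

## 4 Case Study

We now examine two explicit datasets. In both, $K=2$, the samples are $2\times2$ matrices, and all ranks equal one. We write $e(\theta)=(\cos\theta,\sin\theta)^\top$, and $R(\varphi)$ for the rotation of the plane by $\varphi$.

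### 4.1 Non-convergence with one orthogonal mode

Let $\mathcal K=\{1\}$ and $N=2$. For $\mu>0$, the dataset $\mathcal D_\mu$ has three samples:

$$
\text{source 1:}\quad\sqrt{1+\mu}\,R(-\pi/8),\ \ \sqrt\mu\,R(3\pi/8);\qquad\text{source 2:}\quad R(\pi/8).
$$

Let $e(\theta^t)$ span the range of $P_1^t$.

**Theorem 3.** *(a) For every $\mu>0$ there are $c_\mu>0$ and an open neighborhood of $\mathcal D_\mu$ on which Algorithm 1 satisfies*

$$
G_t+L_t\ge\frac{c_\mu}{(1+\rho)^2}\qquad\text{for all }t\ge1 .
$$

*This holds for every $\rho\ge0$, every starting point and every way of breaking ties.*

*(b) Let $\mu>0$ be sufficiently small, and let the data be within Frobenius distance $\mu^2$ of $\mathcal D_\mu$. There is a nonempty open subset of the feasible set from which, for every $\rho\ge0$,*

$$
\frac{\mu}{50(1+\rho)}\le\theta^{t+1}-\theta^t\le\frac{\mu}{1+\rho}\qquad\text{for all }t\ge0.
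$$

*In particular, $\inf_tG_t>0$ and $\inf_tL_t>0$.*

Part (a) shows that neither a better initialization nor a larger proximal parameter restores convergence. Part (b) shows that each of the two statements in (2) fails. The global and local lines in mode 1 turn forever, each sweeping through the directions that the other has left. Hence the extension to $|\mathcal K|=1$ suggested by the simulations of Hu et al. (2023, Sec. 3.5) is false in general.

### 4.2 Non-stationary limits with two orthogonal modes

Let $\mathcal K=\{1,2\}$ and $N=1$. Take the five samples

$$
I,\quad e_1e_1^\top,\quad e_1e_2^\top,\quad e_1e(\pi/4)^\top,\quad e_2e(\pi/4)^\top,
$$

where $e_1,e_2$ is the standard basis.

**Proposition 4.** *For all data in an open neighborhood of this dataset, every $\rho>0$ and every starting point, no limit point of Algorithm 1 is stationary for (1).*

The small steps in (2) therefore do not certify first-order optimality for the fitting problem. By contrast, Theorem 2 applies to the datasets of both case studies.

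## 5 Conclusion

The convergence theorem for `perTucker` is sharp in three respects. Its two dimension-free rates are attained, its requirement of two orthogonal modes cannot be dropped, and its conclusion cannot be strengthened to stationarity of the fitting objective. A joint rotation of the global and local factors improves the local rate to $O(1/T)$ and removes the other two limitations.

Our rate lower bound uses growing ranks and a designed starting point. We leave open the sharp dimension-free rates for bounded ranks and for random initialization.

# Appendix

## A Proof of Lemma 3.2

All implied constants in this section are absolute. Put $x=(b_j,\psi_j)_{j=1}^m$ and $\zeta=\gamma ze^{-2\mathrm i\theta_0}$. The definition of $\psi_j$ gives

$$
\theta_j=2^{j-m}\theta_m+\sum_{i=j+1}^m2^{j-i}\psi_i .\tag{7}
$$

Hence (6) follows from (4).

**Step 1: the gears do not slip.** The substitution $\theta_j\mapsto\theta_j+2^js$, $z\mapsto e^{2\mathrm is}z$ acts isometrically on each gear and preserves $H_z$. A sweep therefore induces a map $x^{t+1}=\Phi(x^t,\zeta_t)$. We claim that there are absolute constants $\delta>0$ and $D\ge1$ such that

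$$
\|\Phi(x,\zeta)-\Phi(x',\zeta')\|_\infty\le\max\big\{\|x-x'\|_\infty,\ D|\zeta-\zeta'|\big\}\tag{8}
$$

whenever $h,\|x\|_\infty,\|x'\|_\infty,|\zeta|,|\zeta'|\le\delta$.

Write the terms of $H_z$ that contain $X_j$ as $w_j\operatorname{tr}(M_jX_j)$, with $M_j$ symmetric and $w_0=1$. The new gear is the leading eigenprojector of $X_j+hw_jM_j$.

Use the symmetry to make $\theta_j=0$. Then $M_j$ is an analytic function of $b_{j-1},b_{j+1},\psi_j,\psi_{j+1}$, or of $\zeta,b_1,\psi_1$ when $j=0$. Since $w_{j+1}/w_j$ is constant, only three functions occur, for $j=0$, $0<j<m$ and $j=m$. The leading eigenvalue is simple for small $h$, and the gear does not move when $hw_j=0$. So each of $\Delta\theta_j$ and $\Delta b_j$ is $hw_j$ times an analytic function of $hw_j$, $b_j$ and these variables. In particular, both are $O(h)$.

Now compose the two half-sweeps. The increment of either coordinate $b_j$ or $\psi_j$ takes the form

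$$
hw_j\,\Psi\big(hw_j,\ \zeta,\ (b_i,\psi_i)_{|i-j|\le3}\big).
$$

Here $\Psi$ belongs to a finite list of functions that are analytic near the origin, and the list does not depend on $m$ or $h$.

To find the linear part of $\Psi$, note that to first order in $h$,

$$
\Delta\theta_0=\tfrac h2\,\partial_{\theta_0}H_z,\qquad\Delta\theta_j=\frac{h\,\partial_{\theta_j}H_z}{1+\sin b_j},\qquad\Delta b_j=2h\,\partial_{b_j}H_z\qquad(j\ge1).
$$

The quadratic part of $H$ is $-\frac12\sum_jw_j(b_j^2+\psi_j^2)$. With $\psi_{m+1}=0$, the derivative of $\Psi$ in $x$ at the origin is therefore given by the following linear forms.

| Coordinate | Linear form |
|---|---|
| $b_j$ | $-2b_j$ |
| $\psi_1$ | $-3\psi_1+\frac32\psi_2$ |
| $\psi_j$, $j\ge2$ | $\frac83\psi_{j-1}-5\psi_j+\frac32\psi_{j+1}$ |

In each row the diagonal coefficient is negative. Its size exceeds the sum of the sizes of the other coefficients by at least $5/6$.

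Since the list is finite, this margin stays above $1/2$ on a neighborhood of absolute size $\delta$. Decrease $\delta$ so that the diagonal entries of $\partial_x\Phi$ are positive. The row of $\partial_x\Phi$ for $b_j$ or $\psi_j$ then has absolute sum at most $1-hw_j/2$. The same row of $\partial_\zeta\Phi$ has norm at most $Dhw_j/2$, for an absolute $D\ge1$. Integrating along a segment proves (8).

We have $\Phi(0,0)=0$, because $x=0$ maximizes $H$. Take $\gamma_0\le\delta/D$. By (8), every map $\Phi(\cdot,\zeta)$ with $|\zeta|\le\gamma$ preserves the cube $\|x\|_\infty\le D\gamma$. By Brouwer's theorem, we can choose $x^0$ in this cube with $\Phi(x^0,\zeta_0)=x^0$. Together with $\theta_0^0$, this defines the initial state. The first estimate in (4) follows.

**Step 2: the speed of the last gear.** Fix $t$, and put $\omega=\Delta\theta_m^t$ and $\sigma_t=\|\Delta x^t\|_\infty$. By (7),

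$$
|\Delta\theta_j-2^{j-m}\omega|\le\sigma_t .\tag{9}
$$

For $1\le j\le m$, consider the quantity

$$
-\partial_{\psi_j}H=w_j(1+\sin b_{j-1})\cos b_j\sin\psi_j .
$$

Let $\tau_j$ be its value just after gear $j$ is updated, and $\tau_j'$ its value just after gear $j-1$ is updated. By (9), $|\tau_j-\tau'_j|=O(|\omega|+\sigma_t)$. Also put $\tau'_{m+1}=0$ and $\tau_0=2\operatorname{Im}(\zeta_te^{-2\mathrm i\Delta\theta_0})$.

Since $-\frac12\|X_j-X_j^t\|_F^2=\langle u_j,u_j^t\rangle^2-1$, the exact first-order condition in $\theta_j$ is

$$
\kappa_j\Delta\theta_j=h(\tau_j-2\tau'_{j+1}),\qquad0\le j\le m.\tag{10}
$$

The left side stands for $\sin(2\Delta\theta_0)$ when $j=0$. For $j\ge1$ it stands for

$$
2\langle u_j^{t+1},u_j^t\rangle\sin a_j^{t+1}\sin a_j^t\sin\Delta\theta_j .
$$

By Step 1, $\kappa_0=2+O(\gamma)$ and $\kappa_j=1+O(\gamma)$ for $j\ge1$.

Multiply (10) by $2^{j-m}$ and sum over $j$. By (9), the left side becomes $(\frac43+O(\gamma))\omega+O(\sigma_t)$. The right side becomes

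$$
h2^{-m}\tau_0+h\sum_{j=1}^m2^{j-m}(\tau_j-\tau_j')=2v\operatorname{Im}\big(z_te^{-2\mathrm i\theta_0^t}\big)+O(\gamma v)+O\big(h(|\omega|+\sigma_t)\big).
$$

Solving for $\omega$ gives

$$
\omega=\tfrac32v\operatorname{Im}\big(z_te^{-2\mathrm i\theta_0^t}\big)+O(\gamma v+\sigma_t).\tag{11}
$$

**Step 3: induction.** We show that $\sigma_t\le3D\gamma v$ for all $t$. The choice of $x^0$ gives $\sigma_0=0$.

Suppose that the bound holds at time $t$. For small $\gamma_0$, (11) gives $|\omega|\le2v$, and then (9) gives $|\Delta\theta_0^t|\le2\gamma v+3D\gamma v\le v$. Hence

$$
|\zeta_{t+1}-\zeta_t|\le\gamma\big(|z_{t+1}-z_t|+2|\Delta\theta_0^t|\big)\le3\gamma v .
$$

Now (8) gives $\sigma_{t+1}\le3D\gamma v$. This proves the second estimate in (4), and (11) becomes (5). ∎

## B Proof of Theorem 1

### B.1 The upper bound

By Lemma 3.1, each global update raises $\sum_nf_n(P_1,\dots,P_K)$ by at least $\rho\|\Delta P_k\|_F^2$. This sum lies in $[0,NB^2]$, so $\sum_tG_t\le\eta$.

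Let $k\in\mathcal K$, and let $\varphi_i\in[0,\pi/2]$ be the principal angles between the ranges of $P_k^t$ and $P_k^{t+1}$. Rotating by $\varphi_i$ in each principal plane gives an orthogonal matrix $R$ with $RP_k^tR^\top=P_k^{t+1}$. This is the direct rotation of Davis and Kahan (1970). It satisfies

$$
\|R-I\|_F^2=8\sum_i\sin^2(\varphi_i/2)\le4\sum_i\sin^2\varphi_i=2\|\Delta P_k^t\|_F^2 .
$$

So $RQ_{n,k}^tR^\top$ is feasible for the local update and lies within $\sqrt8\,\|\Delta P_k^t\|_F$ of $Q_{n,k}^t$. Comparing the maximizer with this candidate gives

$$
\rho\|\Delta Q_{n,k}^t\|_F^2\le\operatorname{tr}(A_{n,k}\Delta Q_{n,k}^t)+3B^2\|\Delta P_k^t\|_F+8\rho\|\Delta P_k^t\|_F^2 .
$$

For $k\notin\mathcal K$, the same inequality follows by using $Q_{n,k}^t$ as the candidate.

Sum over $n$, $k$ and $1\le t\le T$. For each $n$, the trace terms telescope to at most $B^2$. The Cauchy–Schwarz inequality then yields

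$$
\rho\sum_{t=1}^TL_t\le NB^2+3NB^2\sqrt{KT\eta}+8\rho N\eta .
$$

Dividing by $\rho T$ proves (a).

### B.2 The hard instance

**Parameters.** Let $\gamma\le\gamma_0$ be a sufficiently small absolute constant. Put $h=\gamma\eta$, and let $m$ be the least odd integer with $2^m\ge\sqrt{\eta T}/\gamma$. Then $2^{-m}\le\gamma$, and

$$
v=h\gamma2^{-m}\ge\frac{\gamma^3}4\sqrt{\frac\eta T},\qquad2^{-m}vT\le\gamma^4.\tag{12}
$$

A second chain has parameters $m'$ and $h'$, chosen in one of two ways.

- *Case I: $2^m/N\ge4/\gamma^2$.* Let $m'$ be the largest integer with $4^{m'}\le2^m/N$, and put $h'=h4^{m'}2^{-m}$. Then $2^{-m'}\le\gamma$ and $h/(4N)<h'\le h/N$.
- *Case II: $2^m/N<4/\gamma^2$.* Put $m'=1$ and $h'=0$.

**Spaces.** Take coordinate blocks $E_0,\dots,E_m$ and $E'_0,\dots,E'_{m'}$. The two blocks of index 0 have dimension 2, and the others have dimension 3. Choose two modes in $\mathcal K$. The earlier one is the direct sum of the blocks of even index, and the later one is the direct sum of the blocks of odd index. Every remaining mode is $\mathbb R^2$, with the two blocks $\mathbb Re_1$ and $\mathbb Re_2$.

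**Data.** Given one symmetric matrix in each chosen mode, let $Z_j$ and $Z'_j$ be their diagonal blocks on $E_j$ and $E'_j$. Consider the two expressions

$$
H(Z_0,\dots,Z_m)+\gamma\operatorname{Re}\big(\mathrm i\,\overline{q(Z_0)}\big)\operatorname{tr}Z_1,\tag{13}
$$

$$
H(Z'_0,\dots,Z'_{m'})-\gamma\operatorname{Re}\big(p(Z_m)\overline{q(Z'_0)}\big).\tag{14}
$$

Because $m$ is odd, every summand pairs a block $Z$ of one chosen mode with a block $\hat Z$ of the other. It equals a weight, $w_j$ or $\gamma$, times $\operatorname{tr}[M(Z\otimes\hat Z)]$. Here $M$ is a symmetric matrix of order at most 9 from a fixed finite list.

Replace each $M$ by $M+C_1I$, where the absolute constant $C_1$ makes all of these matrices positive semidefinite. This adds only multiples of $\operatorname{tr}Z\operatorname{tr}\hat Z$. Extend the matrices by zero and add them with their weights. Call the results $S_G$ for (13) and $S_L$ for (14). Since $\gamma+\sum_jw_j\le4$, both have trace at most an absolute constant $C_2$.

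In each remaining mode, tensor $S_G$ with $e_1e_1^\top$ and $S_L$ with $e_2e_2^\top$. For every source, set

$$
S_n=2\rho\Big(\frac hNS_G+h'S_L\Big).
$$

Then $\|\mathcal Y_n\|_F^2=\operatorname{tr}S_n\le4C_2\gamma B^2\le B^2$. All dimensions and the rank of $S_n$ are $O(m+m')=O(\log(2\eta T))$.

**Factors.** We use feasible points of the following block-diagonal form, which also fixes the ranks. Here $(X_j)$ and $(X'_j)$ are chains.

| Block | Global projector | Every local projector |
|---|---|---|
| $E_j$, $j<m$ | $X_j$ | $0$ |
| $E_m$ | $X_m$ | $I-X_m$ |
| $E'_j$ | $0$ | $X'_j$ |
| each remaining mode | $e_1e_1^\top$ | $e_2e_2^\top$ |

We check that Algorithm 1 preserves this form. Each summand of $S_n$ is supported on a product of single blocks, so $A_k$ and $A_{n,k}$ are block diagonal. Their eigenvalues lie in $[0,\rho/8]$.

On a block where $P_k$ has rank $d$, the matrix $A_k+2\rho P_k$ has $d$ eigenvalues of size at least $2\rho$. Its other eigenvalues there are at most $\rho/8$. The new global projector is therefore unique and block diagonal, with the same block ranks.

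The same count applies to the compressed local matrix on every block except $E_m$. On $E_m$, the compression acts on the plane $(u_m^{t+1})^\perp$. Both of its eigenvalues are at least $2\rho\langle u_m^t,u_m^{t+1}\rangle^2$, which exceeds $\rho$ because $G_t\le\eta\le1/8$. The whole plane is therefore selected, and the new local block is $I-X_m^{t+1}$.

Finally, we identify the motion within the blocks. The shifts by $C_1$ add multiples of the identity on each block and do not change its eigenvectors. The last term of (14) does not affect the global gears, because the global projector vanishes on $E'_0$. Also $p(I-X_m)=-p(X_m)$, and $E'_0$ is updated before $E_m$. Consequently, iteration $t$ performs exactly two sweeps:

- one of the chain $(X_j)$, with parameter $h$ and input $z_t=\mathrm i$;
- one of the chain $(X'_j)$, with parameter $h'$ and input $z'_t=p(X_m^t)=\cos b_m^t\,e^{\mathrm i\theta_m^t}$.

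### B.3 The global steps

Initialize the first chain by Lemma 3.2 with $\theta_0^0=0$. By (5), $|\Delta\theta_m^t|\le2v$ for all $t$. By (6) and (12), $\theta_0^t=O(\gamma)$ for $t\le T$. Since $\operatorname{Im}(\mathrm ie^{-2\mathrm i\theta_0})=\cos2\theta_0$, a second use of (5) gives

$$
\Delta\theta_m^t=\big(\tfrac32+O(\gamma)\big)v,\qquad0\le t\le T.\tag{15}
$$

For any three-dimensional gear with $b$ and $\Delta\theta$ small,

$$
\|\Delta X\|_F\ge\frac{|p(\Delta X)|}{\sqrt2}\ge\frac{\cos b\,|\sin\Delta\theta|}{\sqrt2}\ge\frac{|\Delta\theta|}2.\tag{16}
$$

Hence $G_t\ge v^2/4$. Each source has the local block $I-X_m$, so also $L_t\ge Nv^2/4$. By (12),

$$
G_t\ge\frac{\gamma^6}{64}\,\frac\eta T,\qquad L_t\ge\frac{\gamma^6}{64}\,\frac{N\eta}T,\qquad0\le t\le T.\tag{17}
$$

### B.4 The local steps

In Case II we have $N>\gamma\sqrt{\eta T}/4$, so $N\eta/T\ge(\gamma/4)\eta^{3/2}/\sqrt T$. Thus (17) already proves (b), whatever the initial state of the second chain.

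In Case I, put $v'=h'\gamma2^{-m'}=2^{m'}v$. By (4) and (5), $|z'_{t+1}-z'_t|\le3v\le v'$, so Lemma 3.2 applies to the second chain. Write $\phi_j$ for its angles, and initialize it with $\theta_m^0-2\phi_0^0=\pi/6$. Define

$$
\xi_t=\frac\pi6+(\theta_m^t-\theta_m^0)-2^{1-m'}(\phi_{m'}^t-\phi_{m'}^0).
$$

By (6), $\theta_m^t-2\phi_0^t=\xi_t+O(\gamma)$. Therefore (5) and (15) give, for $0\le t\le T$,

$$
\Delta\phi_{m'}^t=v'\big(\tfrac32\sin\xi_t+O(\gamma)\big),\qquad\xi_{t+1}=\xi_t+v\big(\tfrac32-3\sin\xi_t+O(\gamma)\big).
$$

The map $\xi\mapsto\xi+v(\frac32-3\sin\xi)$ is increasing, and it moves both endpoints of $[\pi/12,\pi/4]$ inward by at least $v/2$. For small $\gamma$, it follows that $\xi_t$ stays in this interval for $0\le t\le T$. Hence $\Delta\phi_{m'}^t\ge v'/4$.

Using (16), the identity $v'^2=\gamma h'v$, and (12), we obtain

$$
L_t\ge\frac{Nv'^2}{64}\ge\frac{\gamma hv}{256}\ge\frac{\gamma^5}{1024}\,\frac{\eta^{3/2}}{\sqrt T}.
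$$

Averaging this bound with the one in (17) proves (b). ∎

## C Proof of Theorem 2

The matrix $\Omega$ is skew-symmetric, so $R$ is orthogonal and feasibility is preserved. As a function of the mode-$k$ projectors,

$$
F=\operatorname{tr}(A_kP_k)+\sum_n\operatorname{tr}(A_{n,k}Q_{n,k}).
$$

Let $\varphi(s)$ be its value when the rotation in step 2 is $\exp(s\Omega)$. Since $\operatorname{tr}(A[\Omega,X])=\langle\Omega,[A,X]\rangle$, we have $\varphi'(0)=\|\Omega\|_F^2$.

For a projector $X$, the spectral norm of $[\Omega,[\Omega,X]]$ is at most $4\|\Omega\|_F^2$. Thus $|\varphi''|\le8NB^2\|\Omega\|_F^2\le\rho\|\Omega\|_F^2$, and the rotation raises $F$ by at least $\|\Omega\|_F^2/(2\rho)$. Step 3 raises it by at least $\rho\sum_n\|Q_{n,k}^{t+1}-\tilde Q_{n,k}\|_F^2$, because $\tilde Q_{n,k}$ is feasible. Since $0\le F\le NB^2$ on the feasible set,

$$
\sum_{t,k}\Big(\frac{\|\Omega\|_F^2}{2\rho^2}+\sum_n\|Q_{n,k}^{t+1}-\tilde Q_{n,k}\|_F^2\Big)\le\eta.\tag{18}
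$$

For a projector $X$ we also have $\|[\Omega,X]\|_F\le\|\Omega\|_F$, so the rotation moves $X$ by at most $\|\Omega\|_F/\rho$. With (18) and the triangle inequality, this gives $\sum_tG_t\le2\eta$ and $\sum_tL_t\le4N\eta$.

All steps, and all terms of (18), tend to zero. At a limit point, therefore, $\Omega=0$ in every mode. Passing to the limit in step 3 also shows that $Q_{n,k}$ commutes with $A_{n,k}$, compressed to $\ker P_k$ if $k\in\mathcal K$.

The first condition makes the derivative of $F$ vanish along all rotations of the kind used in step 2. The second makes it vanish along feasible motions of the local projectors with $P_k$ fixed. Every feasible tangent direction is a sum of directions of these two kinds, since any tangent motion of $P_k$ is induced by a rotation. ∎

## D Proof of Theorem 3

Every iterate with $t\ge1$ is feasible. At a feasible point, let the ranges of $P_1$, $Q_{n,1}$, $P_2$ and $Q_{n,2}$ be spanned by

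$$
u=e(\theta),\qquad u^\perp=e(\theta+\tfrac\pi2),\qquad a=e(\alpha),\qquad b_n=e(\beta_n+\tfrac\pi2).
$$

One iteration updates $u$, which determines $Q_{n,1}$, and then updates $a$, $b_1$ and $b_2$. Each of these four vectors $x$ is replaced by a leading eigenvector of $M+2\rho xx^\top$. With $Y$ running over the samples of source $n$, Algorithm 1 and Lemma 3.1 give

$$
M_u=\sum_{n,Y}ww^\top,\qquad w=Ya-u^\perp\big((u^\perp)^\top Yb_n\big)(b_n^\top a),
$$

$$
M_a=\sum_{n,Y}Y^\top uu^\top Y,\qquad M_{b_n}=\sum_YY^\top u^\perp(u^\perp)^\top Y .
$$

Let $x^\perp=R(\pi/2)x$, and put $g_x=x^\top M_xx^\perp$ and $\Gamma_x=x^\top M_xx-(x^\perp)^\top M_xx^\perp$. The update turns $x$ by an angle $\vartheta\in[-\pi/2,\pi/2]$ that maximizes $(\rho+\Gamma_x/2)\cos2\vartheta+g_x\sin2\vartheta$. Hence

$$
2g_x\cos2\vartheta=(2\rho+\Gamma_x)\sin2\vartheta,\qquad\text{and}\qquad\vartheta=\tfrac12\arctan\frac{2g_x}{2\rho+\Gamma_x}\ \text{ if }2\rho+\Gamma_x>0.\tag{19}
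$$

We compute these quantities for $\mathcal D_\mu$. Source $n$ has the samples $\sqrt{1+\mu_n}\,R(\varphi_n)$ and $\sqrt{\mu_n}\,R(\varphi_n+\pi/2)$, where $(\mu_1,\varphi_1)=(\mu,-\pi/8)$ and $(\mu_2,\varphi_2)=(0,\pi/8)$. Put $\delta_n=\theta-\alpha-\varphi_n$ and $\varepsilon_n=\theta-\beta_n-\varphi_n$.

Before scaling, the two samples give vectors $w$ with coordinates

$$
\big(\cos\delta_n,\ -\sin\varepsilon_n\cos(\varepsilon_n-\delta_n)\big)\qquad\text{and}\qquad\big(\sin\delta_n,\ \cos\varepsilon_n\cos(\varepsilon_n-\delta_n)\big)
$$

in the basis $(u,u^\perp)$. Therefore

$$
g_u=\sum_n\cos(\varepsilon_n-\delta_n)\big[\mu_n\sin\delta_n\cos\varepsilon_n-(1+\mu_n)\cos\delta_n\sin\varepsilon_n\big].\tag{20}
$$

The same calculation for the other vectors gives

$$
2g_a=\sum_n\sin2\delta_n,\quad\Gamma_a=\sum_n\cos2\delta_n,\qquad2g_{b_n}=\sin2\varepsilon_n,\quad\Gamma_{b_n}=\cos2\varepsilon_n.\tag{21}
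$$

**Part (a).** We first show that the four functions $g_x$ have no common zero. If $g_{b_1}=g_{b_2}=0$, then each $\varepsilon_n$ is a multiple of $\pi/2$, and (20) becomes

$$
2g_u=\nu_1\sin2\delta_1+\nu_2\sin2\delta_2,\qquad\nu_1\in\{\mu,-1-\mu\},\quad\nu_2\in\{0,-1\}.
$$

If also $g_a=0$, then $\sin2\delta_2=-\sin2\delta_1$. This value is nonzero, because $2\delta_1-2\delta_2=\pi/2$. Since $\nu_1\ne\nu_2$, we get $g_u\ne0$.

The feasible set is compact, and each $g_x$ is continuous in the point and the data. Hence $\max_x|g_x|\ge c'>0$ at all feasible points, for all data in some bounded open neighborhood of $\mathcal D_\mu$.

On that neighborhood, every update satisfies $|g_x|\le C'(1+\rho)|\sin\vartheta|$. This follows from (19) when $|\vartheta|\le\pi/8$, and from the boundedness of $g_x$ otherwise. The corresponding projector moves by $\sqrt2|\sin\vartheta|$.

The updates of $a$ and $b_n$ use the new $u$. Since $g_a$ and $g_{b_n}$ are Lipschitz in $P_1$, returning to the old $u$ changes them by $O(\|\Delta P_1^t\|_F)$. At iterate $t\ge1$ we therefore have

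$$
c'\le\max_x|g_x|\le C''(1+\rho)\sqrt{G_t+L_t},
$$

with constants that depend only on $\mu$. This proves (a).

**Part (b).** Put $\chi=\cos^2(\pi/8)\approx0.854$, $\lambda=\sqrt2\mu/4$, $d=\theta-\alpha$ and $s=\varepsilon_1+\varepsilon_2$. We show that the region

$$
|s|\le\lambda,\qquad|\varepsilon_1-\varepsilon_2|\le\lambda,\qquad|d|\le3\lambda\tag{22}
$$

is invariant. It has nonempty interior in the feasible set.

Perturbing the data by at most $\mu^2$ changes every $g_x$ and $\Gamma_x$ by $O(\mu^2)$. When $d,\varepsilon_1,\varepsilon_2=O(\mu)$, the formulas above therefore give

$$
g_u=\lambda-\chi s+O(\mu^2),\qquad g_a=\sqrt2\,d+O(\mu^2),\qquad g_{b_n}=\varepsilon_n+O(\mu^2),
$$

$$
\Gamma_u=2\chi+O(\mu),\qquad\Gamma_a=\sqrt2+O(\mu),\qquad\Gamma_{b_n}=1+O(\mu).
$$

Let $E$ denote any term bounded by an absolute constant times $\mu^2/(1+\rho)$, and mark new values by $+$. By (19), one iteration from (22) satisfies

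$$
\Delta\theta=\frac{\lambda-\chi s}{2(\rho+\chi)}+E,\qquad d^+=\frac{2\rho\,(d+\Delta\theta)}{2\rho+\sqrt2}+E,\qquad\varepsilon_n^+=\frac{2\rho\,(\varepsilon_n+\Delta\theta)}{2\rho+1}+E .
$$

The main term of $\Delta\theta$ lies between $0.07\lambda/(1+\rho)$ and $1.1\lambda/(1+\rho)$. For small $\mu$, this gives the two stated bounds on $\Delta\theta$.

Next, $s+2\Delta\theta=(\rho s+\lambda)/(\rho+\chi)+E$, and $(2\chi-1)\rho+\chi\ge(2\rho+1)/3$. Hence

$$
|s^+|\le\frac{2\rho(\rho+1)\lambda}{(2\rho+1)(\rho+\chi)}+|E|\le\lambda-\frac{\lambda}{3(1+\rho)}+|E| .
$$

The factors $2\rho/(2\rho+1)$ and $2\rho/(2\rho+\sqrt2)$ are both at most $1-\frac1{2(1+\rho)}$. Hence

$$
|\varepsilon_1^+-\varepsilon_2^+|\le\lambda-\frac{\lambda}{2(1+\rho)}+|E|,\qquad|d^+|\le3\lambda-\frac{0.4\lambda}{1+\rho}+|E| .
$$

For small $\mu$, the negative terms dominate $|E|$, uniformly in $\rho\ge0$. So (22) is invariant, and the bounds on $\Delta\theta^t$ hold for all $t$.

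Finally, $Q_{n,1}=I-P_1$ for both sources. Thus $G_t\ge2\sin^2\Delta\theta^t$ and $L_t\ge4\sin^2\Delta\theta^t$. ∎

## E Proof of Proposition 4

Let $e(\theta)$ and $e(\alpha)$ span the two global subspaces. Feasibility forces the local subspaces to be their orthogonal complements. For the given samples, the global objective $f=f_1(P_1,P_2)$ and the joint objective are

$$
f=\cos^2(\theta-\alpha)+\cos^2\theta+\cos^2(\alpha-\tfrac\pi4),\qquad F=2+2\cos^2(\theta-\alpha).
$$

By Lemma 3.1, each global update after the first iteration raises $f$ by at least $\rho$ times its squared step. The steps therefore tend to zero. The first-order conditions of the updates then show that $\nabla f=0$ at every limit point. This argument also applies to perturbed data.

Suppose that $\nabla F=0$ at such a point. Then $\sin2(\theta-\alpha)=0$, and $\nabla f=0$ reduces to $\sin2\theta=\cos2\alpha=0$. These two equations force $|\sin2(\theta-\alpha)|=1$, a contradiction.

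Thus $|\nabla f|+|\nabla F|$ is positive on the compact feasible set. It remains positive for all nearby data. ∎
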